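# Sharp error bounds for the value function approach to multiobjective bilevel optimization with a convex quadratic lower level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value function approach to multiobjective bilevel optimization requires the lower-level objective vector to lie on, or below, the frontier or the weak frontier of the lower-level problem. We determine how far a lower-level feasible point can be from the solution set if it violates this requirement by $\varepsilon$. Suppose that $q$ componentwise ordered objectives are minimized over a polytope, subject to affine constraints and $k$ further constraints. Let all these functions be jointly convex quadratic in the variable and in a bounded parameter. Then the distance to the weakly efficient set is $O(\varepsilon^{1/(2^k(q+1))})$, uniformly in the parameter and without a constraint qualification. For all $q$ and $k$, an example shows that this exponent cannot be increased. For efficiency, the worst-case exponent is $2^{-(k+q)}$. Subtracting the ordering cone from the frontier does not affect these error bounds if $q\le 2$. For each $q\ge3$, however, it can lower the exponent from $1$ to $1/(q-1)$ for weak efficiency and to $2^{-(q-2)}$ for efficiency. For a nonpolyhedral ordering cone, no Hölder error bound needs to exist.

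**MSC:** 49J53, 90C25, 90C29, 90C31

## 1 Introduction

The subject of this paper is the bilevel problem

$$\min_{x,y}{}_{\mathcal K}\{F(x,y)\mid x\in X,\ y\in\widehat\Psi(x)\},\tag{BPP}$$

where $\widehat\Psi(x)$ is either the efficient set $\Psi(x)$ or the weakly efficient set $\Psi_{\rm w}(x)$ of the lower-level problem

$$\min_y{}_{\mathcal C}\{f(x,y)\mid y\in\Gamma(x)\}.\tag{P$(x)$}$$

Here $X\subset\mathbb R^n$ and $\Gamma(x)\subset\mathbb R^m$. The functions $F$ and $f$ take values in $\mathbb R^p$ and $\mathbb R^q$. These spaces are ordered by closed, convex, pointed cones $\mathcal K$ and $\mathcal C$ with nonempty interior.

Let $\Phi(x):=f(x,\Psi(x))$ be the frontier and $\Phi_{\rm w}(x):=f(x,\Psi_{\rm w}(x))$ the weak frontier. Lafhim and Zemkoho [10] replace the condition $y\in\widehat\Psi(x)$ by

$$y\in\Gamma(x),\qquad f(x,y)\in\Theta(x),\tag{VFR}$$

with $\Theta=\Phi$ or $\Theta=\Phi_{\rm w}$. Hoff and Mehlitz [6] add the choices $\Theta=\Phi-\mathcal C$ and $\Theta=\Phi_{\rm w}-\mathcal C$, which correspond to the usual value function inequality of scalar bilevel optimization. They show that subtracting the cone does not change the feasible set [6, Corollaries 3.2 and 3.4]. For locally bounded $\Gamma$, it does not affect closedness of the graph either [6, Lemma 3.12]. In their conclusions, they ask whether these reformulations can be exploited algorithmically.

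An algorithm will satisfy $f(x,y)\in\Theta(x)$ only approximately, so equality of feasible sets is not enough. One needs an error bound

$$\forall x\in X\ \forall y\in\Gamma(x):\quad \operatorname{dist}(y,\widehat\Psi(x))\le\kappa\,\operatorname{dist}(f(x,y),\Theta(x))^\theta.\tag{EB}$$

The exponent $\theta$ governs the accuracy of relaxations and the exactness of penalty functions. For $\theta=1$ and $\Theta\in\{\Phi,\Phi_{\rm w}\}$, (EB) is the uniform weak sharp minimum condition of [10, Definition 3.2]. It extends a condition of Ye and Zhu [19] and is used in the derivation of optimality conditions.

Explicit exponents are known at the two ends of the convex range. For linear problems, error bounds with exponent $1$ are studied in [3, 5, 10, 11]. For strongly convex objectives, gap functions give the exponent $1/2$, see [16] and also [4]. Weak sharp minima for polynomial data are considered in [9], and Hölder error bounds underlie the penalty method in [2].

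In between lie convex quadratic problems with singular Hessians. For these, there is a natural route to (EB). If $z\in\Phi(x)$, all solutions of the system $y\in\Gamma(x)$, $f(x,y)\le z$ are efficient, as used in the proof of [10, Theorem 3.6]. The analogous statement holds for weak efficiency. For a fixed convex quadratic system, Wang and Pang [17] prove an error bound with exponent $2^{-d}$, where the degree of singularity $d$ can grow linearly with the number of inequalities. This suggests that $1/\theta$ grows exponentially with $q$. We show that this is correct for efficiency, but that the growth is only linear for weak efficiency.

More precisely, let $\mathcal C=\mathbb R^q_+$ and let $X$ be bounded. Let $\Gamma(x)\neq\emptyset$ be cut out of a fixed polytope by affine constraints and $k$ further constraints. Assume that all objectives and constraints are jointly convex quadratic in $(x,y)$. Then the largest exponents valid for all such problems are the following.

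| Solution concept | $\Theta$ | Largest valid exponent |
|---|---|---|
| weak efficiency | $\Phi_{\rm w}$ or $\Phi_{\rm w}-\mathcal C$ | $1/(2^k(q+1))$ |
| efficiency | $\Phi$ or $\Phi-\mathcal C$ | $1/2^{k+q}$ |

The first row is our main result (Theorems 3.4 and 4.2). It also holds for the gap function of [11, 16], and to our knowledge it is new even when there is no parameter. The second row is essentially the bound of Wang and Pang, made uniform in the right-hand side. We prove both rows for a larger class of uniformly convex composite functions.

Although subtracting the cone does not change the worst case, it can change the exponent of an individual problem. For $q\le2$, this does not happen (Proposition 4.4). For each $q\ge3$, there is a problem in the above class where $\Phi$ and $\Phi_{\rm w}$ admit $\theta=1$, whereas the best exponents for $\Phi-\mathcal C$ and $\Phi_{\rm w}-\mathcal C$ are $2^{-(q-2)}$ and $1/(q-1)$ (Theorem 4.5). Thus the equivalence in [6, Corollary 3.4] does not extend to error bounds. It does not extend to multiplier rules either (Example 4.6). Finally, for the general ordering cones admitted in [6], (EB) can fail for every $\theta>0$, even for a $\mathcal C$-convex quadratic problem on a box (Example 4.7).

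Section 2 fixes the notation and the problem class. The error bounds are proved in Section 3, and the examples showing their limits are constructed in Section 4. Section 5 contains concluding remarks.

## 2 Preliminaries

### 2.1 Basic notation

Norms and distances are Euclidean, $\mathtt e$ is the all-ones vector, and the relations $\le$ and $<$ between vectors are meant componentwise. A polytope is a nonempty bounded convex polyhedron.

We use Hoffman's lemma [7] in the following form. For each matrix $A$ there is $c_A>0$ such that

$$\operatorname{dist}(y,\{w\mid Aw\le a\})\le c_A\|\max(Ay-a,0)\|$$

for all $y$ and all $a$ for which the system $Aw\le a$ is solvable.

### 2.2 Efficiency and residuals

A point $y\in\Gamma(x)$ is efficient if no $w\in\Gamma(x)$ satisfies $f(x,y)-f(x,w)\in\mathcal C\setminus\{0\}$. It is weakly efficient if no $w\in\Gamma(x)$ satisfies $f(x,y)-f(x,w)\in\operatorname{int}\mathcal C$. The four versions of (VFR) have the residuals

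$$\begin{aligned}
r(x,y)&:=\operatorname{dist}(f(x,y),\Phi(x)), & r^{\mathcal C}(x,y)&:=\operatorname{dist}(f(x,y),\Phi(x)-\mathcal C),\\
r_{\rm w}(x,y)&:=\operatorname{dist}(f(x,y),\Phi_{\rm w}(x)), & r^{\mathcal C}_{\rm w}(x,y)&:=\operatorname{dist}(f(x,y),\Phi_{\rm w}(x)-\mathcal C).
\end{aligned}$$

The largest of them is $r$, since $\Phi(x)$ is contained in the other three sets.

Suppose that $\mathcal C=\mathbb R^q_+$, that $\Gamma(x)$ is compact, and that $f(x,\cdot)$ is continuous. We then also use the gap function [11, 16]

$$u(x,y):=\max_{w\in\Gamma(x)}\ \min_{1\le i\le q}\big(f_i(x,y)-f_i(x,w)\big).$$

On $\Gamma(x)$, it is nonnegative and vanishes exactly on $\Psi_{\rm w}(x)$. If $f(x,y)\le f(x,\bar y)+\varepsilon\mathtt e$ for some $\bar y\in\Psi_{\rm w}(x)$, then $u(x,y)\le u(x,\bar y)+\varepsilon=\varepsilon$. Consequently,

$$u\le r_{\rm w}^{\mathcal C}\le r_{\rm w}\le r,\qquad r^{\mathcal C}\le r.\tag{2.1}$$

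We will prove the error bounds for $u$ and $r^{\mathcal C}$, and their sharpness for $r$.

### 2.3 The class of lower-level problems

Put $O:=\{1,\dots,q\}$ and $\phi_i:=f_i$ for $i\in O$. Constraint functions $\phi_j$ are indexed by a possibly empty set $G:=\{q+1,\dots,s\}$.

**Assumption 2.1.** We have $\mathcal C=\mathbb R^q_+$. There is a polytope $Y\subset\mathbb R^m$ such that

$$\forall x\in X:\quad\Gamma(x)=\{y\in Y\mid \phi_j(x,y)\le0,\ j\in G\}\ne\emptyset.$$

There are numbers $\gamma\ge2$ and $\sigma,\Lambda>0$, matrices $M_i$, and vectors $b_i$, all independent of $x$, such that

$$\phi_i(x,y)=h_i(x,M_iy)+\langle b_i,y\rangle\qquad(i\in O\cup G,\ x\in X,\ y\in Y).$$

Each $h_i(x,\cdot)$ is $\Lambda$-Lipschitz on $M_iY$ and satisfies

$$h_i\Big(x,\frac{v+v'}2\Big)\le\frac{h_i(x,v)+h_i(x,v')}2-\sigma\|v-v'\|^\gamma\qquad(v,v'\in M_iY).\tag{2.2}$$

For $\gamma=2$, this composite structure and its combination with Hoffman's lemma go back to Luo and Tseng [13]. The functions $\phi_i(x,\cdot)$ are convex and uniformly Lipschitz on $Y$. Affine functions correspond to $M_i=0$. Neither continuity in $x$ nor a constraint qualification is required.

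A jointly convex quadratic function can be written as $\|My+Nx\|^2+\langle b,y\rangle+\langle a,x\rangle+c$. It therefore has the required form with $\gamma=2$ whenever $X$ is bounded. We will also use that $t\mapsto t^\gamma$ satisfies (2.2) on $[0,1]$ with $\sigma=2^{-\gamma}$, by Clarkson's inequality.

For $I\subset O\cup G$, define

$$L_I:=\sum_{i\in I}\operatorname{range}M_i^\top,\qquad \|v\|_I:=\max_{i\in I}\|M_iv\|,$$

with $L_\emptyset:=\{0\}$ and $\|v\|_\emptyset:=0$.

**Definition 2.2.** A sequence of indices $j_1,\dots,j_d$ is a *chain over $I$* if $L_{\{j_t\}}\not\subset L_{I\cup\{j_1,\dots,j_{t-1}\}}$ for $t=1,\dots,d$. The largest length of such a chain with entries in $J$ is denoted by $\operatorname{dep}(J|I)$. We set

$$\ell:=\operatorname{dep}(O|\emptyset),\qquad k:=\operatorname{dep}(G|\emptyset),$$

$$\nu:=\gamma^{k+\ell},\qquad\nu_{\rm w}:=\gamma^k\big(1+\ell(\gamma-1)\big).$$

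Clearly $\ell\le\min\{q,m\}$, and $k$ is at most the number of constraints with $M_j\ne0$. A subsequence of a chain over $I$ is a chain over every subset of $I$. In particular, $\operatorname{dep}(O\cup G|\emptyset)\le k+\ell$.

## 3 Error bounds for the value function models

Assumption 2.1 is in force throughout this section. In the proofs, we fix $x\in X$ and omit it from the notation. We write $a\lesssim b$ if $a\le cb$ with a constant $c$ that depends only on $Y,q,s,\gamma,\sigma,\Lambda$, the $M_i$, and the $b_i$. In particular, such constants do not depend on $x$.

The seminorm $\|\cdot\|_I$ has null space $L_I^\perp$. Hence

$$L_J\subset L_I\quad\Longrightarrow\quad\|v\|_J\lesssim\|v\|_I.\tag{3.1}$$

### 3.1 Inequality systems with varying right-hand side

For $J\subset O\cup G$ and numbers $z_j$, $j\in J$, put

$$S_J(z):=\{w\in Y\mid\phi_j(w)\le z_j,\ j\in J\}.$$

**Lemma 3.1.** Let $I\subset O\cup G$, $\varepsilon\ge0$, $\bar y\in S_I(z)$, and $y\in S_I(z+\varepsilon\mathtt e)$. Then there is $w\in S_I(z)$ with

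$$\|w-\bar y\|_I=0,\qquad\|w-y\|\lesssim\varepsilon+\|y-\bar y\|_I.$$

*Proof.* Consider the linear system

$$w\in Y,\qquad M_iw=M_i\bar y,\qquad\langle b_i,w\rangle\le z_i-h_i(M_i\bar y)\qquad(i\in I).$$

It is solved by $\bar y$, its matrix depends only on $I$, and all its solutions lie in $S_I(z)$. The point $y\in Y$ violates each equation by at most $\|y-\bar y\|_I$. It violates the $i$-th inequality by at most

$$\max\{0,\ \phi_i(y)-z_i+h_i(M_i\bar y)-h_i(M_iy)\}\le\varepsilon+\Lambda\|y-\bar y\|_I.$$

Hoffman's lemma gives the claim. ∎

The next lemma is a bound of the type found in [17]. We need its constant to be independent of $z$. We also need its exponent to ignore directions in which $y$ is already close to a solution.

**Lemma 3.2.** Let $I\subset J\subset O\cup G$, $\varepsilon\ge0$, $\bar y\in S_J(z)$, and $y\in S_J(z+\varepsilon\mathtt e)$. Assume that $\|y-\bar y\|_I\le\varepsilon$. Then

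$$\operatorname{dist}(y,S_J(z))\lesssim\varepsilon^{\gamma^{-d}},\qquad d:=\operatorname{dep}(J|I).$$

*Proof.* Since $Y$ is bounded, we may assume $\varepsilon\le1$. Put $S:=\{w\in S_J(z)\mid\|w-\bar y\|_I=0\}$. Replacing $\bar y$ by the projection of $y$ onto $S$ changes neither $S$ nor the hypotheses. So assume that $\bar y$ is this projection, and let $\delta:=\|y-\bar y\|$.

For $I\subset I'\subset J$, put $\eta(I'):=\varepsilon+\|y-\bar y\|_{I'}$ and note that $\eta(I')\lesssim1$. We claim that one of the following holds:

(a) $\delta\lesssim\eta(I')$;

(b) there is $j\in J$ with $L_{\{j\}}\not\subset L_{I'}$ and $\eta(I'\cup\{j\})\lesssim\eta(I')^{1/\gamma}$.

Let $I'':=\{j\in J\mid L_{\{j\}}\subset L_{I'}\}$, which contains $I'$. By Lemma 3.1 and (3.1), there is $w\in S_{I''}(z)$ with $\|w-\bar y\|_{I''}=0$ and $\|w-y\|\lesssim\eta(I')$. Put $w':=(w+\bar y)/2$. Then $w'\in S_{I''}(z)$ and $\|w'-\bar y\|_I=0$.

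If $w'\in S$, then $\delta\le\|y-w'\|\le(\|y-w\|+\delta)/2$. Hence $\delta\le\|y-w\|$, which gives (a).

Otherwise, some $j\in J\setminus I''$ satisfies $\phi_j(w')>z_j$. By (2.2),

$$z_j<\phi_j(w')\le\tfrac12\big(\phi_j(w)+z_j\big)-\sigma\|M_j(w-\bar y)\|^\gamma.$$

Therefore

$$\|M_j(w-\bar y)\|^\gamma\lesssim\phi_j(w)-z_j\lesssim\varepsilon+\|w-y\|\lesssim\eta(I').$$

It follows that $\|M_j(y-\bar y)\|\lesssim\eta(I')+\eta(I')^{1/\gamma}\lesssim\eta(I')^{1/\gamma}$, which gives (b).

Start with $I'=I$, where $\eta(I)\le2\varepsilon$, and add the index $j$ to $I'$ whenever (b) occurs. The added indices form a chain over $I$. Thus (a) occurs after at most $d$ additions, and we obtain $\delta\lesssim\varepsilon^{\gamma^{-d}}$. ∎

The bound for efficiency follows at once.

**Proposition 3.3.** Under Assumption 2.1, there is $\kappa>0$ such that

$$\forall x\in X\ \forall y\in\Gamma(x):\quad\operatorname{dist}(y,\Psi(x))\le\kappa\,r^{\mathcal C}(x,y)^{1/\nu}\le\kappa\,r(x,y)^{1/\nu}.$$

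*Proof.* For $\varepsilon>r^{\mathcal C}(y)$, there is $\bar y\in\Psi$ with $f(y)\le f(\bar y)+\varepsilon\mathtt e$. Put $z:=(f(\bar y),0)\in\mathbb R^s$. Then $S_{O\cup G}(z)\subset\Psi$. Apply Lemma 3.2 with $I=\emptyset$ and $J=O\cup G$, use $\operatorname{dep}(O\cup G|\emptyset)\le k+\ell$ and the boundedness of $Y$, and let $\varepsilon\downarrow r^{\mathcal C}(y)$. ∎

### 3.2 The weakly efficient set

A point that is weakly efficient for some of the objectives is weakly efficient for the whole problem. We may therefore discard objectives with small multipliers. If the ordered multipliers drop sharply somewhere, we discard the objectives after the drop. If they never drop sharply, all of them are large enough to provide curvature. Balancing these two cases gives our main estimate.

**Theorem 3.4.** Under Assumption 2.1, there is $\kappa>0$ such that

$$\forall x\in X\ \forall y\in\Gamma(x):\quad\operatorname{dist}(y,\Psi_{\rm w}(x))\le\kappa\,u(x,y)^{1/\nu_{\rm w}}.$$

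The same estimate holds with $r_{\rm w}^{\mathcal C}$ or $r_{\rm w}$ in place of $u$.

*Proof.* The last assertion follows from (2.1). Fix $y\in\Gamma$ with $\delta:=\min\{1,\operatorname{dist}(y,\Psi_{\rm w})\}>0$, and fix $\varepsilon>u(y)$. Since $Y$ is bounded, it suffices to prove $\delta^{\nu_{\rm w}}\lesssim\varepsilon$.

*Step 1: approximate multipliers.* The set $Z:=\phi(Y)+\mathbb R^s_+$ is closed and convex, and it contains $z^0:=(f(y),0)$. It does not contain $(f(y)-\varepsilon\mathtt e,0)$, because $u(y)<\varepsilon$. Strict separation gives $\omega\in\mathbb R^s_+$ with

$$\langle\omega,z-z^0\rangle>-\varepsilon\sum_{i\in O}\omega_i\qquad(z\in Z).$$

The choice $z=z^0$ shows that $\sum_{i\in O}\omega_i>0$. After scaling,

$$\sum_{i\in O}\omega_i=1,\qquad\sum_{i=1}^s\omega_i\big(\phi_i(w)-z_i^0\big)>-\varepsilon\quad(w\in Y).\tag{3.2}$$

*Step 2: ordering the multipliers.* Put $I_0:=\{i\mid M_i=0\}$. As long as $I_{t-1}\ne O\cup G$, choose an index $i_t\notin I_{t-1}$ with the largest multiplier and set

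$$I_t:=\{i\mid L_{\{i\}}\subset L_{\{i_1,\dots,i_t\}}\}.$$

This produces a chain $i_1,\dots,i_T$ over $\emptyset$ with $0\le T\le m$, $I_T=O\cup G$, and $\omega_{i_1}\ge\dots\ge\omega_{i_T}$. Put $a_t:=\min\{1,\omega_{i_t}\}$ for $1\le t\le T$, and $a_{T+1}:=0$. For $0\le t\le T$, put

$$k_t:=k-|G\cap\{i_1,\dots,i_t\}|,\qquad\delta_t:=\delta^{\gamma^{k_t}}.$$

At most $\ell$ of the indices $i_t$ belong to $O$. The constraint indices among $i_1,\dots,i_t$, followed by any chain over $I_t$ with entries in $G$, form a chain over $\emptyset$. Hence

$$\operatorname{dep}(G|I_t)\le k_t.\tag{3.3}$$

*Step 3: comparing consecutive multipliers.* We show that

$$1\lesssim a_1+\frac{\varepsilon}{\delta_0},\qquad a_t\delta_t^{\gamma-1}\lesssim a_{t+1}+\frac\varepsilon{\delta_t}\quad(1\le t\le T).\tag{3.4}$$

Fix $t\in\{0,\dots,T\}$, where $t=0$ refers to the first inequality. The left-hand sides are at most $1$, so there is nothing to prove if $a_{t+1}\ge1/q$. Assume $a_{t+1}<1/q$ and write $I:=I_t$. Every multiplier outside $I$ is then at most $a_{t+1}$. By (3.2), some objective has a multiplier of at least $1/q$, and this objective must belong to $I$.

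Let

$$\tau:=\max_{w\in\Gamma}\ \min_{i\in I\cap O}\big(f_i(y)-f_i(w)\big),$$

and let $\bar y$ be a maximizer. Note that $0\le\tau\lesssim1$. Put

$$z_i:=f_i(y)-\tau\ \ (i\in I\cap O),\qquad z_j:=0\ \ (j\in G),\qquad\eta:=\tau+\|y-\bar y\|_I.$$

The set $S_{I\cup G}(z)$ contains $\bar y$. All its points are weakly efficient, since a feasible point strictly dominating one of them would contradict the maximality of $\tau$. Also $y\in S_{I\cup G}(z+\tau\mathtt e)$. Apply Lemma 3.2 with $J=I\cup G$ and with $\eta$ as the tolerance. Since $\operatorname{dep}(I\cup G|I)=\operatorname{dep}(G|I)$ and $\delta\le1$, it follows from (3.3) that

$$0<\delta_t\lesssim\eta.\tag{3.5}$$

Next, Lemma 3.1 gives $w\in S_I(z)$ with $\|w-\bar y\|_I=0$ and $\|w-y\|\lesssim\eta$. Put $w':=(y+w)/2$. This point need not be feasible, but it lies in $Y$, so (3.2) applies to it. Using $\phi(y)\le z^0$ and (2.2), we obtain

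$$\begin{aligned}
\phi_i(w')-z_i^0&\le-\tau/2-\sigma\|M_i(y-\bar y)\|^\gamma&&(i\in I\cap O),\\
\phi_i(w')-z_i^0&\le-\sigma\|M_i(y-\bar y)\|^\gamma&&(i\in I\cap G).
\end{aligned}$$

For $i\notin I$, Lipschitz continuity gives $\phi_i(w')-z_i^0\lesssim\eta$. Insert these estimates into (3.2) and use $\sum_{i\in I\cap O}\omega_i\ge1/q$. The result is

$$\tau+\sum_{i\in I}\omega_i\|M_i(y-\bar y)\|^\gamma\lesssim\varepsilon+a_{t+1}\eta.\tag{3.6}$$

If $t=0$, then $\eta=\tau$. Dividing (3.6) by $\eta$ and using (3.5) gives the first inequality in (3.4).

If $t\ge1$, the sum in (3.6) is at least $a_t\|y-\bar y\|^\gamma_{\{i_1,\dots,i_t\}}$. By (3.1), $\|y-\bar y\|_I\lesssim\|y-\bar y\|_{\{i_1,\dots,i_t\}}$. Moreover, $a_t\tau^\gamma\lesssim\tau$. Thus (3.6) yields

$$a_t\eta^\gamma\lesssim\varepsilon+a_{t+1}\eta.$$

Dividing by $\eta$ and using (3.5) completes the proof of (3.4).

*Step 4: computing the exponent.* Put $\pi_0:=1$ and $\pi_t:=(\delta_1\cdots\delta_t)^{\gamma-1}$. Dividing the second inequality in (3.4) by $\pi_t$ gives

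$$\frac{a_t}{\pi_{t-1}}\lesssim\frac{a_{t+1}}{\pi_t}+\frac{\varepsilon}{\delta_t\pi_t}\qquad(1\le t\le T).$$

Insert these inequalities successively into the first one in (3.4). Since $a_{T+1}=0$ and $T\le m$, we get

$$1\lesssim\sum_{t=0}^T\frac\varepsilon{\delta_t\pi_t}.\tag{3.7}$$

We have $\delta_t\pi_t=\delta^{n_t}$ with $n_t:=\gamma^{k_t}+(\gamma-1)\sum_{j=1}^t\gamma^{k_j}$. Here $n_0=\gamma^k$ and

$$n_t-n_{t-1}=\gamma^{k_t+1}-\gamma^{k_{t-1}}=\begin{cases}0&i_t\in G,\\(\gamma-1)\gamma^{k_t}&i_t\in O.\end{cases}$$

The second case occurs at most $\ell$ times, so $n_t\le\gamma^k+\ell(\gamma-1)\gamma^k=\nu_{\rm w}$. As $\delta\le1$, (3.7) gives $\delta^{\nu_{\rm w}}\lesssim\varepsilon$. ∎

For quadratic data, $\nu_{\rm w}=2^k(\ell+1)\le2^k(q+1)$. Under linear constraints, we recover the exponent $1$ for linear objectives ($\ell=0$) and the exponent $1/2$ for strongly convex ones ($\ell=1$).

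**Remark 3.5.** The results carry over to polyhedral ordering cones $\mathcal C=\{z\mid Az\ge0\}$, where $A$ has no zero rows. Efficiency and weak efficiency for $f$ then agree with the componentwise notions for $Af$. Each of the four residuals for $Af$ is at most $\|A\|$ times the corresponding residual for $f$. It therefore suffices that Assumption 2.1 holds for $Af$. If $f$ is jointly $\mathcal C$-convex and quadratic, we still have $\ell\le q$. Indeed, the $y$-Hessians along a chain are linearly independent and lie in the span of the $y$-Hessians of $f_1,\dots,f_q$.

The usual exact penalty argument, see [12], now applies to the model with weak efficiency.

**Corollary 3.6.** Let Assumption 2.1 hold, and let $F(x,\cdot)$ be $\Lambda_F$-Lipschitz on $Y$ for all $x\in X$. Consider (BPP) with $\widehat\Psi=\Psi_{\rm w}$. Let $R\in\{u,r_{\rm w}^{\mathcal C},r_{\rm w}\}$, and take $\kappa$ from Theorem 3.4.

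(a) Let the closed unit ball around $c\in\mathbb R^p$ lie in $\mathcal K$, and let $\alpha>\kappa\Lambda_F$. Then

$$\min_{x,y}{}_{\mathcal K}\{F(x,y)+\alpha R(x,y)^{1/\nu_{\rm w}}c\mid x\in X,\ y\in\Gamma(x)\}$$

has the same efficient points and the same weakly efficient points as (BPP).

(b) Let $p=1$ and $\mathcal K=\mathbb R_+$. Denote the optimal value of (BPP) by $V$, and put

$$V_\varepsilon:=\inf\{F(x,y)\mid x\in X,\ y\in\Gamma(x),\ R(x,y)\le\varepsilon\}.$$

Then $V-\kappa\Lambda_F\,\varepsilon^{1/\nu_{\rm w}}\le V_\varepsilon\le V$ for all $\varepsilon\ge0$.

*Proof.* On $\Gamma(x)$, the function $R(x,\cdot)$ vanishes exactly on the closed set $\Psi_{\rm w}(x)$. A projection $\bar y$ of $y\in\Gamma(x)$ onto this set satisfies

$$\|F(x,y)-F(x,\bar y)\|\le\kappa\Lambda_FR(x,y)^{1/\nu_{\rm w}}.$$

This gives (b). If $R(x,y)>0$, it also shows that the penalized value at $(x,y)$ lies in $F(x,\bar y)+\operatorname{int}\mathcal K$. So every point with positive residual is strictly dominated by a feasible point of (BPP). Removing all such points changes neither the efficient nor the weakly efficient set, which proves (a). ∎

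## 4 Limits of the error bounds

The examples in this section do not depend on $x$, which we omit. Distances to the graphs of $\widehat\Psi$ and $\Theta$ then equal distances to their values. Thus the lower bounds also apply to conditions stated in terms of graphs, such as the calmness condition in [10, Definition 3.1].

### 4.1 Sharpness of the exponents

Fix $\gamma\ge2$ and $\ell\ge1$. Define $\chi\colon[0,1]^\ell\to\mathbb R^\ell$ by

$$\chi_1(v):=v_1^\gamma,\qquad\chi_i(v):=v_i^\gamma-v_{i-1}\quad(2\le i\le\ell).$$

For $\gamma=2$, such repeated squaring is a standard source of bad error bounds, see [15, 17] and, in a bilevel context, [1]. Part (d) of the next lemma is the classical observation. Weak efficiency requires the different curve in part (c).

**Lemma 4.1.** Let $v\in[0,1]^\ell$ and $t\in(0,1]$.

(a) If $v_\ell=0$, then $v$ is efficient for $\chi$ on $[0,1]^\ell$.

(b) If $v>0$, there are points $v'\in[0,1]^\ell$ arbitrarily close to $v$ with $\chi(v')<\chi(v)$.

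(c) There is $\bar v^t\in[0,t]^\ell$ with $\bar v^t_\ell=0$ and $\|\chi(t\mathtt e)-\chi(\bar v^t)\|\le\gamma^\ell t^{1+\ell(\gamma-1)}$.

(d) The point $v^t:=(t^{\gamma^{\ell-1}},\dots,t^\gamma,t)$ satisfies $\chi(v^t)=(t^{\gamma^\ell},0,\dots,0)$.

*Proof.* With the convention $v_0=v_0'=0$, we have

$$(v_i')^\gamma-v_i^\gamma=\chi_i(v')-\chi_i(v)+v'_{i-1}-v_{i-1}.\tag{4.1}$$

If $\chi(v')\le\chi(v)$, induction gives $v'\le v$. If in addition $\chi_j(v')<\chi_j(v)$, it gives $v_i'<v_i$ for all $i\ge j$. This is impossible when $v_\ell=0$, which proves (a).

For (b), prescribe $\chi(v')=\chi(v)-\beta\mathtt e$ and solve (4.1) for $v_1',\dots,v_\ell'$ in turn. For small $\beta>0$, this yields $0<v'<v$, and $v'\to v$ as $\beta\downarrow0$.

For (c), put $d_\ell:=t$ and $d_{i-1}:=t^\gamma-(t-d_i)^\gamma$ for $i=\ell,\dots,1$. Inductively,

$$0\le d_{i-1}\le\min\{t,\ \gamma t^{\gamma-1}d_i\}.$$

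Set $\bar v^t_i:=t-d_i$. Then $\chi(t\mathtt e)-\chi(\bar v^t)=(d_0,0,\dots,0)$ and $d_0\le\gamma^\ell t^{1+\ell(\gamma-1)}$.

Part (d) follows by substitution. ∎

**Theorem 4.2.** Let $\gamma\ge2$, $\ell\ge1$, and $k\ge0$. There are two lower-level problems which satisfy Assumption 2.1 with these values and have $q=\ell$ objectives, $k$ nonaffine constraints, and a Slater point. Each comes with a linear function $F$ of norm one and with feasible points $y^\rho$, $\rho\in(0,1]$, that converge to an efficient point as $\rho\downarrow0$, such that the following holds.

(a) In the first problem, $F=0$ on $\Psi_{\rm w}$, $F(y^\rho)=-\rho$, and $r(y^\rho)\le\gamma^\ell\rho^{\nu_{\rm w}}$.

(b) In the second problem, $F=0$ on $\Psi$, $F(y^\rho)=-\rho$, and $r(y^\rho)\le\rho^\nu$.

Consequently, the exponents in Theorem 3.4 and Proposition 3.3 cannot be increased for any of the residuals appearing there, even locally. For $\gamma=2$, both problems are convex quadratic.

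*Proof.* Let $y=(v_1,\dots,v_\ell,w_0,\dots,w_k)$ range over the unit cube $Y$. Put $f(y):=\chi(v)$ and $F(y):=-w_k$, and impose

$$w_0\le v_i\quad(i\in A),\qquad w_j^\gamma\le w_{j-1}\quad(1\le j\le k).$$

Take $A:=\{1,\dots,\ell\}$ in the first problem and $A:=\{\ell\}$ in the second. The nonzero matrices $M_i$ are projections onto distinct coordinates, so Definition 2.2 returns the given $\ell$ and $k$. The choice $v=\mathtt e/2$, $w_j=4^{-j-1}$ is a Slater point.

Every point $(v,0)$ is feasible. By Lemma 4.1(a), it is efficient if $v_\ell=0$. In particular, the origin is efficient. For $\rho\in(0,1]$, put $w_j^\rho:=\rho^{\gamma^{k-j}}$ and $t:=w_0^\rho=\rho^{\gamma^k}$.

(a) By Lemma 4.1(b), a weakly efficient point has $v_i=0$ for some $i$. The constraints then force $w=0$, so $F=0$ on $\Psi_{\rm w}$. The point $y^\rho:=(t\mathtt e,w^\rho)$ is feasible and satisfies $F(y^\rho)=-\rho$. Since $(\bar v^t,0)$ is efficient, Lemma 4.1(c) gives

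$$r(y^\rho)\le\gamma^\ell t^{1+\ell(\gamma-1)}=\gamma^\ell\rho^{\nu_{\rm w}}.$$

(b) A feasible point with $v_\ell>0$ is dominated by the point obtained by setting $v_\ell$ and $w$ to zero. Hence $\Psi=\{(v,0)\in Y\mid v_\ell=0\}$, and $F=0$ on $\Psi$. The point $y^\rho:=(v^t,w^\rho)$ is feasible and satisfies $F(y^\rho)=-\rho$. As $0\in\Phi$, Lemma 4.1(d) gives $r(y^\rho)\le t^{\gamma^\ell}=\rho^\nu$.

In both cases $y^\rho\to0$, and the distance from $y^\rho$ to the respective solution set is at least $\rho$. The assertion on the exponents follows from (2.1). ∎

**Remark 4.3.** The theorem has three further consequences.

(a) Corollary 3.6 is sharp. In the first problem, $V=0$ and $V_\varepsilon\le-(\gamma^{-\ell}\varepsilon)^{1/\nu_{\rm w}}$ for $\varepsilon\in(0,1]$. If $\theta>1/\nu_{\rm w}$, the origin is not a local minimizer of $F+\alpha R^\theta$ on $\Gamma$ for any $\alpha>0$.

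(b) Any Lipschitz function of the objective vector that vanishes on $\Phi$ is bounded by a multiple of $r$. No residual of this kind can therefore have a better worst-case exponent.

(c) In the second problem, $\Phi$ is compact. The intermediate model of [6, Section 3.3], which closes the graph of $\Phi$, thus coincides with the efficient model and has the same exponential loss. For six quadratic objectives and linear constraints, $y^{1/2}$ has residual at most $2^{-64}$ and distance at least $1/2$ from the efficient set.

### 4.2 Subtracting the ordering cone

For $q=1$, all four residuals agree at feasible points. For $q=2$, subtracting the cone costs at most a constant factor.

**Proposition 4.4.** Let Assumption 2.1 hold with $q=2$. Then $r\le\sqrt2\,r^{\mathcal C}$ and $r_{\rm w}\le\sqrt2\,r_{\rm w}^{\mathcal C}$ at all $(x,y)$ with $x\in X$ and $y\in\Gamma(x)$.

*Proof.* Let $E$ be $\Phi(x)$ or $\Phi_{\rm w}(x)$. For continuous convex objectives on a compact convex set, both sets are connected [14, 18]. Put $z:=f(x,y)$ and let $\varepsilon>\operatorname{dist}(z,E-\mathbb R^2_+)$. By compactness of $\Gamma(x)$ and the choice of $\varepsilon$, there are $z',z''\in E$ with

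$$z'\le z\le z''+\varepsilon\mathtt e.$$

No $a\in E$ satisfies $a>z$, since $z$ would strictly dominate it. No $a\in E$ satisfies $a<z-\varepsilon\mathtt e$, since it would strictly dominate $z''$. Thus $E$ is covered by the closed sets

$$D_1:=\{a\mid a_1\le z_1,\ a_2\ge z_2-\varepsilon\},\qquad D_2:=\{a\mid a_1\ge z_1-\varepsilon,\ a_2\le z_2\}.$$

Their intersection is the square $Q:=\{a\mid z-\varepsilon\mathtt e\le a\le z\}$.

Suppose that $E\cap Q=\emptyset$. By connectedness and symmetry, we may assume $E\subset D_1\setminus Q$. This forces $z_2''>z_2\ge z_2'$ and $z_1'<z_1-\varepsilon\le z_1''$. Hence $z'<z''$, which contradicts $z''\in\Phi_{\rm w}(x)$. So $E$ meets $Q$, and $\operatorname{dist}(z,E)\le\sqrt2\,\varepsilon$. ∎

With three or more objectives, the exponent can fall from $1$ to the smallest value that Section 3 permits for the given $\ell$.

**Theorem 4.5.** Let $\gamma\ge2$ and $\ell\ge1$. Consider the $q=\ell+2$ objectives

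$$f(v,w):=\big(\chi(v),\ w-v_\ell,\ w-2v_\ell\big),\qquad(v,w)\in\Gamma:=[0,1]^\ell\times[0,1].$$

This problem satisfies Assumption 2.1 with the given $\gamma$ and $\ell$ and with $k=0$.

(a) For $\Theta=\Phi$ and $\Theta=\Phi_{\rm w}$, (EB) holds with $\theta=1$.

(b) For $\Theta=\Phi-\mathcal C$, the largest exponent in (EB) is $\gamma^{-\ell}$. For $\Theta=\Phi_{\rm w}-\mathcal C$, it is $1/(1+\ell(\gamma-1))$.

*Proof.* (a) The variables can be recovered from the objective values through

$$v_\ell=f_{\ell+1}-f_{\ell+2},\qquad w=f_{\ell+1}+v_\ell,\qquad v_{i-1}=v_i^\gamma-f_i\quad(i=\ell,\dots,2).$$

Hence $\|y-y'\|\le\kappa\|f(y)-f(y')\|$ on $\Gamma$ for some $\kappa>0$. Take the infimum over $y'\in\Psi$ or $y'\in\Psi_{\rm w}$.

(b) The stated exponents are valid by Proposition 3.3 and Theorem 3.4. We show that they cannot be increased. Let $t\in(0,1]$.

Every efficient point has $w=0$. The origin is efficient, because $f(v,w)\le0$ forces $v=0$ and then $w=0$. The point $y:=(v^t,t)$ satisfies $f(y)=(t^{\gamma^\ell},0,\dots,0,-t)$. Therefore

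$$\operatorname{dist}(y,\Psi)\ge t,\qquad r^{\mathcal C}(y)\le t^{\gamma^\ell}.$$

If $v>0$ and $w>0$, then $(v,w)$ is strictly dominated by $(v',0)$, where $v'$ is taken from Lemma 4.1(b) sufficiently close to $v$. So every weakly efficient point has a zero coordinate. By Lemma 4.1(a), all points with $v_\ell=0$ are weakly efficient. Now $y:=(t\mathtt e,t)$ satisfies $f(y)=(\chi(t\mathtt e),0,-t)$, while $f(\bar v^t,0)=(\chi(\bar v^t),0,0)\in\Phi_{\rm w}$. By Lemma 4.1(c),

$$\operatorname{dist}(y,\Psi_{\rm w})\ge t,\qquad r^{\mathcal C}_{\rm w}(y)\le\gamma^\ell t^{1+\ell(\gamma-1)}.$$

Letting $t\downarrow0$ completes the proof. ∎

This loss also affects necessary optimality conditions.

**Example 4.6.** In Theorem 4.5, take $\ell=1$ and $\gamma=2$, so that $f(v,w)=(v^2,w-v,w-2v)$. The point $\bar y:=(0,1/2)$ is a global minimizer of $F(v,w):=-vw$ over $\Psi_{\rm w}$. With $N$ denoting the limiting normal cone, the multiplier rule for (VFR) reads

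$$0\in\nabla F(\bar y)+f'(\bar y)^\top z^*+N_\Gamma(\bar y),\qquad z^*\in N_\Theta(f(\bar y)).$$

Here

$$\nabla F(\bar y)=(-\tfrac12,0),\qquad f'(\bar y)^\top z^*=(-z_2^*-2z_3^*,\ z_2^*+z_3^*),\qquad N_\Gamma(\bar y)=\mathbb R_-\times\{0\}.$$

Near $f(\bar y)$, the set $\Phi_{\rm w}$ coincides with the line $\{(0,w,w)\mid w\in\mathbb R\}$. Thus the rule holds for $\Theta=\Phi_{\rm w}$ with $z^*=(0,\frac12,-\frac12)$.

For $\Theta=\Phi_{\rm w}-\mathbb R^3_+$, we have $\Theta-\mathbb R^3_+=\Theta$, so every limiting normal is nonnegative. The first component of the sum in the rule is then at most $-1/2$, and the rule fails.

### 4.3 Nonpolyhedral ordering cones

The last example shows that polyhedrality cannot be dropped from Remark 3.5.

**Example 4.7.** Let $\Gamma:=[0,\frac12]\times[-1,1]\times[0,1]$ and

$$f(y):=\big(y_1^2+2y_3^2,\ -2y_1,\ -2y_3(1+y_2),\ y_2^2\big).$$

With $\exp(-1/0):=0$, define

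$$B:=\{(a,b,c)\mid0\le a\le\tfrac12,\ \exp(-1/a)\le b\le1,\ b^2\le c\le1\}.$$

Since $a\mapsto\exp(-1/a)$ is convex on $[0,\frac12]$, the set $B$ is convex. It is also compact and has nonempty interior. Hence

$$\mathcal C:=\{z\in\mathbb R^4\mid z_1+az_2+bz_3+cz_4\ge0\ \text{ for all }(a,b,c)\in B\}$$

is a closed, convex, pointed cone with nonempty interior, and its dual cone is generated by $\{1\}\times B$. For $(a,b,c)\in B$, we have

$$\langle(1,a,b,c),f(y)\rangle=(y_1-a)^2+(y_3-b)^2+(y_3-by_2)^2+(c-b^2)y_2^2-a^2-b^2.\tag{4.2}$$

These functions are convex, so $f$ is $\mathcal C$-convex. The weakly efficient points are therefore exactly the minimizers of the functions (4.2) on $\Gamma$ [8, Corollary 5.29].

Every such minimizer has $y_1=a$. If $a>0$, then $b,c>0$. The terms involving $y_2$ add up to $cy_2^2-2by_2y_3$, which is positive for $y_2<0$ and zero for $y_2=0$. Consequently,

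$$\Psi\subset\Psi_{\rm w}\subset\{y\mid y_1=0\}\cup\{y\mid y_2\ge0\}.$$

For $a\in(0,\frac12]$, the point $y^a:=(a,-1,0)$ thus has distance at least $a$ from both solution sets.

Now take $b:=\exp(-1/a)$ and $c:=b^2$. Then $\bar y^a:=(a,1,b)$ is the unique minimizer of (4.2), so it is efficient. Since $f(\bar y^a)-f(y^a)=(2b^2,0,-4b,0)$, we obtain

$$r(y^a)\le5\exp(-1/a).$$

Letting $a\downarrow0$ shows that (EB) fails for every $\theta>0$ and all four choices of $\Theta$.

## 5 Conclusions

Under Assumption 2.1, we determined the worst-case exponents with which the four value function reformulations control the distance to the lower-level solution set. For convex quadratic data, each nonlinear constraint can double the reciprocal exponent in both models. The dependence on the number of objectives is exponential for efficiency and linear for weak efficiency. This adds a quantitative argument to the closedness results in [6] that favor weak efficiency. Subtracting the ordering cone never improves an error bound. With three or more objectives, it can destroy both a Lipschitz error bound and the multiplier rule.

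Our estimates concern points that satisfy the lower-level constraints exactly. We do not know the sharp exponent for weak efficiency when these constraints may also be violated and no constraint qualification holds. The sharp exponents for specific nonpolyhedral cones, such as the second-order cone, also remain to be found.
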